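# Prodigy's Adam Version: A Tight $n^{-1/3}$ Rate and a Faster Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Prodigy finds a good learning rate for Adam. The known guarantees for Prodigy cover its Gradient Descent and Dual Averaging forms, but not the Adam form used in practice. We analyze that form, including momentum, moving averages and an arbitrary schedule, on convex functions that are smooth in the $\ell_\infty$ norm. Tuned Adam has error $\tilde O(1/n)$ on this class after $n$ steps. For Prodigy with the best possible schedule, the worst-case error is $\tilde\Theta(n^{-1/3})$. With the default cosine schedule, it grows as $\tilde\Theta(n)$. We also give a replacement estimator that stores two scalars and restores the rate $\tilde O(1/n)$.

## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard optimizer for many learning problems, and much of the cost of using it lies in the search for a learning rate. D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2023) replace this search with an estimate of the distance from the initial point $x_0$ to a minimizer $x_*$. If $f$ is convex and $g_i=\nabla f(x_i)$, then $\langle g_i,x_i-x_*\rangle\ge0$. Hence, for any weights $\omega_i\ge0$,

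$$
\frac{\sum_i\omega_i\langle g_i,x_0-x_i\rangle}{\|\sum_i\omega_ig_i\|_1}\le\|x_0-x_*\|_\infty. \tag{1}
$$

The Adam version of Prodigy uses the running maximum of this ratio, multiplied by a schedule, as its learning rate.

Mishchenko and Defazio prove convergence for three other versions of the method. They obtain the Adam version by analogy and use it in all their deep learning experiments. Inequality (1) remains true for it. However, (1) does not say that the estimate becomes large, or that Adam can tolerate it when it does. We therefore ask: *on problems that tuned Adam provably solves, how much is lost by letting Prodigy do the tuning?*

### Contributions

- We prove what is, to our knowledge, the first convergence bound for the Adam version of Prodigy. It gives the rate $O(n^{-1/3})$ for a suitable schedule. The initial estimate enters only through a logarithmic burn-in condition.
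- We show that no schedule improves the exponent $1/3$. With cosine annealing, the final error can be $\Omega(n^2)$ times the initial error.
- We construct a smooth Lipschitz problem of dimension $O(\log n)$ on which the estimate stops growing. The relative error stays above $1/\mathrm{polylog}(n)$ under every schedule, while the Dual Averaging version reaches $\tilde O(n^{-1/2})$.
- We replace (1) with an estimator that matches tuned Adam up to logarithms and needs neither of Prodigy's two extra vectors.

## 2 Convergence of the Adam Version

Algorithm 1 is Algorithm 3 of Mishchenko and Defazio (2023), run for $n$ steps. We write $\beta=\sqrt{\beta_2}$ and assume $0\le\beta_1<\beta<1$, which includes the defaults. Vector operations are coordinate-wise, and a ratio with zero denominator is taken to be zero.

> **Algorithm 1: Prodigy (Adam version)**
>
> **Input:** $x_0\in\mathbb R^p$, $d_0>0$, $\epsilon\ge0$, schedule $\gamma_k\in(0,1]$. Set $m_0,v_0,r_0,s_0$ to zero.
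>
> **For** $k=0,\dots,n-1$, with $g_k=\nabla f(x_k)$:
>
> 1. $m_{k+1}=\beta_1m_k+(1-\beta_1)d_kg_k$
> 2. $v_{k+1}=\beta_2v_k+(1-\beta_2)d_k^2g_k^2$
> 3. $x_{k+1}=x_k-\gamma_kd_k\,m_{k+1}/(\sqrt{v_{k+1}}+d_k\epsilon)$
> 4. $r_{k+1}=\beta r_k+(1-\beta)\gamma_kd_k^2\langle g_k,x_0-x_k\rangle$
> 5. $s_{k+1}=\beta s_k+(1-\beta)\gamma_kd_k^2g_k$
> 6. $d_{k+1}=\max(d_k,\ r_{k+1}/\|s_{k+1}\|_1)$
>
> **Return** $x_n$.

We use the usual problem class for steepest descent in the $\ell_\infty$ norm.

**Assumption 1.** The function $f$ is convex and attains its minimum $f_*$. It is $L$-smooth in the sense that $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$. Every $x$ with $f(x)\le f(x_0)$ lies within $\ell_\infty$ distance $R$ of a minimizer.

We denote this class, over all dimensions, by $\mathcal F(L,R)$. Throughout, $d_0\le R$ and

$$\Gamma=\sum_{k<n}\gamma_k.$$

The letters $c,C$ denote positive constants that depend only on $\beta_1,\beta_2$ and may change between occurrences.

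**Theorem 1.** *Let $f\in\mathcal F(L,R)$. If $\Gamma\ge C\log(2R/d_0)$, then Algorithm 1 satisfies*

$$
f(x_n)-f_*\le CLR^2\Big(\frac1\Gamma+\sum_{k<n}\gamma_k^2\Big)+p\epsilon R.
$$

The two main terms correspond to the two ends of the range in which the estimate settles. After a burn-in, we show that

$$c\|g_0\|_1/L\le d_k\le R.$$

At the lower end, the schedule needs a large total weight $\Gamma$ to reach the solution. At the upper end, it needs small entries to keep Adam stable. The choice $\gamma_k=n^{-2/3}$ balances the two and gives $O(LR^2n^{-1/3})$ when $\epsilon=0$.

## 3 Lower Complexity Bounds for Arbitrary Schedules

Both effects occur. In the next two theorems, $L$ is arbitrary when $\epsilon=0$. When $\epsilon>0$, we take $L$ large enough that $\epsilon$ is negligible.

**Theorem 2 (Drift).** *For every $n$ there is an $f\in\mathcal F(L,R)$ of dimension $O(n)$ such that, for every schedule with $\Gamma\ge C\log(2R/d_0)$,*

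$$
f(x_n)-f_*\ge \frac{cLR^2\,\Gamma^2}{n\log(2n)}
\qquad\text{and}\qquad
f(x_n)-f_*\ge c\,\Gamma^2\,(f(x_0)-f_*).
$$

On this function Prodigy estimates the distance correctly, up to a constant. A small linear term pushes all coordinates outward, and Adam normalizes that push to full speed. The restoring force reaches at most one new coordinate per step.

One could avoid drift by making $\Gamma$ small. The next theorem shows the cost of doing so.

**Theorem 3 (Stall).** *For every $\bar\Gamma\ge3$ there is an $f\in\mathcal F(L,R)$ of dimension $O(\log\bar\Gamma)$, with $G=\sup_x\|\nabla f(x)\|_1<\infty$, that has the following property. If $R/d_0\ge C\bar\Gamma\log^9\bar\Gamma$, then for every $n$ and every schedule with $\Gamma\le\bar\Gamma$,*

$$
f(x_n)-f_*\ge\frac{c}{\log^C\bar\Gamma}\max\Big\{\frac{LR^2}{\bar\Gamma},\ GR\Big\}.
$$

For Euclidean gradient flow, $\langle g,x_0-x\rangle$ is the derivative of $\frac12\|x-x_0\|_2^2$, so moving outward increases the numerator of (1). Adam breaks this connection. A coordinate can move outward under a tiny partial derivative and return under a large one. We arrange a relay in which some coordinate is always returning. The proof applies to every choice of weights in (1).

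Taking $\bar\Gamma=n$ and $R/d_0=n^2$ covers all schedules for large $n$, and gives error at least $GR/\mathrm{polylog}(n)$. On the same function, the Dual Averaging version has error $\tilde O(GR/\sqrt n)$ by Theorem 2 of Mishchenko and Defazio (2023). Their guarantee therefore does not extend to the Adam version with any positive power of $1/n$.

**Corollary 1.** *Let $\epsilon=0$, $n\ge C$ and $n\le R/d_0\le\exp(cn^{1/3})$. Let $\mathcal E(\gamma)$ be the supremum of $(f(x_n)-f_*)/(LR^2)$ over $\mathcal F(L,R)$. Then*

$$
\frac{c\,n^{-1/3}}{\log^Cn}\le\inf_\gamma\mathcal E(\gamma)\le Cn^{-1/3}.
$$

*For cosine annealing, $\gamma_k=(1+\cos(\pi k/n))/2$, we have $cn/\log n\le\mathcal E(\gamma)\le Cn$.*

*Proof.* The upper bounds follow from Theorem 1. If $\Gamma\le n^{1/3}$, apply Theorem 3 with $\bar\Gamma=n^{1/3}$. Otherwise apply Theorem 2. Cosine annealing has $\Gamma=(n+1)/2$. ∎

These statements concern the returned iterate and the worst case at each horizon. They do not assert that cosine annealing diverges on one fixed function as $n\to\infty$.

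## 4 Related Work

We discuss three lines of work: distance estimation, the geometry of Adam, and counterexamples for adaptive methods.

D-Adaptation, the analyzed versions of Prodigy, DoG (Ivgi et al., 2023) and DoWG (Khaled et al., 2023) use cumulative denominators. Tao et al. (2024) analyze a DoG-type estimate with modified Adam denominators. The recent FlexGrad method (Barros et al., 2026) has guarantees for its cumulative form and leaves its moving-average form unanalyzed. None of these results covers Algorithm 1.

Bernstein and Newhouse (2024) observe that Prodigy without moving averages is sign descent with an automatic warm-up. Smoothness in the $\ell_\infty$ norm was used for sign descent by Balles et al. (2020) and for Adam by Xie et al. (2024), and Lemma 1 below follows this point of view. Steepest descent with a known $L$ has rate $O(LR^2/n)$ (Kelner et al., 2014), and a line search removes the need to know $L$. Our question is whether Adam, with a monotone estimate computed from gradients, can do as well.

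Reddi et al. (2018) showed that frequent small gradients can outweigh rare large ones in Adam. Theorem 2 realizes their mechanism on a single smooth function with exact gradients. It uses the local smoothing idea of Guzmán and Nemirovski (2015), who proved a lower bound of order $1/n$, up to a logarithm, for smooth minimization over a high-dimensional box. Parshakova et al. (2026) give nonsmooth counterexamples for Muon through sign descent with momentum. In our examples Adam succeeds when it is tuned, so the loss is due to the choice of learning rate.

## 5 Deriving a Faster Estimator

The relay hides progress from (1), but the objective still decreases. We can certify that decrease using gradients alone. For $a<k$, convexity gives

$$
\sum_{i=a}^{k-1}\langle g_{i+1},x_i-x_{i+1}\rangle\le f(x_a)-f(x_k). \tag{2}
$$

Dividing by $\|g_a\|_1$ gives a lower bound on the distance from $x_a$ to the minimizers. This is a computable substitute for the ratio in Polyak's step size (Polyak, 1987). Its summands are the inner products used in hypergradient descent (Baydin et al., 2018). We move the reference index $a$ when the gradient norm has halved and the certified decrease is nonnegative.

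> **Algorithm 2: Adam with a path estimate**
>
> **Input:** as in Algorithm 1. Set $m_0=v_0=0$, $P=0$ and $M=\|\nabla f(x_0)\|_1$.
>
> **For** $k=0,\dots,n-1$, with $g_k=\nabla f(x_k)$ (return $x_k$ if $g_k=0$):
>
> 1. If $k\ge1$, set $P\leftarrow P+\langle g_k,x_{k-1}-x_k\rangle$ and $d_k=\max(d_{k-1},P/M)$.
> 2. If $P\ge0$ and $\|g_k\|_1\le M/2$, set $P\leftarrow0$ and $M\leftarrow\|g_k\|_1$.
> 3. Perform lines 1–3 of Algorithm 1.
>
> **Return** $x_n$.

The previous displacement can be recomputed from $m_k$ and $v_k$, so the method stores no vectors beyond those of Adam.

**Theorem 4.** *Let $f\in\mathcal F(L,R)$ and $\gamma_k=\Gamma/n$, where $C\log(2nR/d_0)\le\Gamma\le n$. Then the output of Algorithm 2 has error at most*

$$CLR^2\,\Gamma^2/n+p\epsilon R.$$

The term $1/\Gamma$ of Theorem 1 has disappeared. For $\epsilon=0$ and $n\ge C$, the problem-independent choice $\Gamma=\log^2n$ gives error $O(LR^2\log^4n/n)$ whenever $R/d_0\le n^{c\log n}$.

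Theorem 4 also supplies our benchmark. If $d_0=R$, the estimate never changes, and the method is Adam with a constant learning rate and no bias correction. Taking $\Gamma=C\log(2n)$ gives error $O(LR^2\log^2n/n)$.

## 6 Conclusion

On smooth convex problems, the Adam version of Prodigy has worst-case rate $n^{-1/3}$ under its best schedule, up to logarithms. Changing the estimator recovers the near-$1/n$ rate of tuned Adam. Our results assume exact gradients. The constants, including the exponent of the logarithm in Theorem 3, are large at the default $\beta_1,\beta_2$. We have not tested Algorithm 2 experimentally.

## References

- L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- P. Barros, A. Defazio and V. Guigues. FlexGrad: A root-free approach to adaptive step sizes. arXiv:2610.09203, 2026.
- A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt and F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.
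- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- A. Defazio and K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.
- J. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. *SODA*, 2014.
- A. Khaled, K. Mishchenko and C. Jin. DoWG unleashed: An efficient universal parameter-free gradient descent method. *NeurIPS*, 2023.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
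- A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
- K. Mishchenko and A. Defazio. Prodigy: An expeditiously adaptive parameter-free learner. arXiv:2306.06101, 2023.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- Y. Tao, H. Yuan, X. Zhou, Y. Cao and Q. Gu. Towards simple and provable parameter-free adaptive gradient methods. arXiv:2412.19444, 2024.
- S. Xie, M. A. Mohamadi and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.

## A Analysis of the Adam Version

Write the update as $x_{k+1}=x_k-\eta_ku_k$, where $\eta_k=\gamma_kd_k$. Define

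$$
t_k=\sum_{i<k}\eta_i,\qquad \bar\eta_k=\sum_{i\le k}\beta^{k-i}\eta_i,\qquad \Delta_k=f(x_k)-f_*,
$$

$$
\kappa=1-\beta_1,\qquad U=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}\ge1.
$$

### A.1 Useful propositions

**Proposition 1.** *Let $K\ge1$. If $d_i\ge\max\{d_a,(t_i-t_a)/K\}$ for $a\le i\le k$, then*

$$d_k\ge\tfrac12d_a\exp\Big(\frac1{4K}\sum_{a\le i<k}\gamma_i\Big).$$

*Proof.* Put $z_i=t_i-t_a+Kd_a$. Then $d_i\ge z_i/(2K)$, so $z_{i+1}\ge(1+\gamma_i/(2K))z_i\ge e^{\gamma_i/(4K)}z_i$. Multiply these inequalities and use $d_k\ge z_k/(2K)$. ∎

**Proposition 2.** *If $f\in\mathcal F(L,R)$, then $\|g_0\|_1\le LR$ and $\|g_k\|_1\ge\min(\Delta_k,\Delta_0)/R$.*

*Proof.* The first claim follows from smoothness. For the second, let $x_*$ be a minimizer nearest to $x_k$. Convexity gives $\|g_k\|_1\|x_k-x_*\|_\infty\ge\Delta_k$, which suffices when $\Delta_k\le\Delta_0$.

If $\Delta_k>\Delta_0>0$, take $y$ on the segment from $x_*$ to $x_k$ with $f(y)=f(x_0)$. Then $x_*$ is also nearest to $y$. By convexity, $\Delta_k/\|x_k-x_*\|_\infty\ge\Delta_0/\|y-x_*\|_\infty\ge\Delta_0/R$. ∎

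### A.2 The Adam step

**Lemma 1.** *Let $(d_k)$ be any positive non-decreasing sequence, and let $f$ be convex and $L$-smooth. Then $\|u_k\|_\infty\le U$. There are scalars $A_k\in[\kappa,1]$ and $B_k\in[1/U,1]$, depending only on $(d_i)_{i\le k}$ and $\beta_1,\beta_2$, such that $\tilde u_k=A_kg_k/(B_k|g_k|+\epsilon)$ satisfies*

$$
\sum_j|g_{kj}|\,|u_{kj}-\tilde u_{kj}|\le CL\bar\eta_k. \tag{3}
$$

*If $g_{0j}=\dots=g_{kj}$, then $u_{kj}=\tilde u_{kj}$. Finally, for a constant $C_1\ge1$,*

$$
\Delta_k-\Delta_{k+1}\ge\langle g_{k+1},x_k-x_{k+1}\rangle\ge\eta_k\Big(\frac{\kappa\|g_k\|_1^2}{\|g_k\|_1+p\epsilon}-C_1L\bar\eta_k\Big). \tag{4}
$$

*Proof.* Unrolling the averages and applying Cauchy–Schwarz gives $|m_{k+1}|\le U\sqrt{v_{k+1}}$. Set

$$
A_k=(1-\beta_1)\sum_{i\le k}\beta_1^{k-i}\frac{d_i}{d_k},\qquad
B_k^2=(1-\beta_2)\sum_{i\le k}\beta_2^{k-i}\frac{d_i^2}{d_k^2}.
$$

Fix a coordinate $j$ and put $e_j=\sum_{i\le k}\beta^{k-i}|g_{ij}-g_{kj}|$. By the triangle inequality,

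$$
m_{k+1,j}/d_k=A_kg_{kj}+e',\qquad \sqrt{v_{k+1,j}}/d_k=B_k|g_{kj}|+e'',
$$

where $|e'|,|e''|\le e_j$. Therefore

$$(B_k|g_{kj}|+\epsilon)(u_{kj}-\tilde u_{kj})=e'-u_{kj}e''.$$

This proves the claim about constant partial derivatives, and also $|g_{kj}||u_{kj}-\tilde u_{kj}|\le U(1+U)e_j$. Since $\|g_i-g_k\|_1\le LU(t_k-t_i)$, we have $\sum_je_j\le LU\bar\eta_k/(1-\beta)$. This proves (3).

The first inequality in (4) is convexity. For the second, combine (3) with $\langle g_{k+1},u_k\rangle\ge\langle g_k,u_k\rangle-LU^2\eta_k$ and

$$
\langle g_k,\tilde u_k\rangle\ge\kappa\sum_j\frac{g_{kj}^2}{|g_{kj}|+\epsilon}\ge\frac{\kappa\|g_k\|_1^2}{\|g_k\|_1+p\epsilon}.\qquad∎
$$

Suppose that all $d_k\le R$. Using $2\eta_i\eta_k\le\eta_i^2+\eta_k^2$ and summing (4), we obtain

$$
E:=C_1L\sum_{k<n}\eta_k\bar\eta_k\le CLR^2\sum_{k<n}\gamma_k^2,
\qquad
\Delta_n\le\min_{k\le n}\Delta_k+E. \tag{5}
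$$

For Algorithm 1, the condition $d_k\le R$ follows from (1).

### A.3 Growth of the estimate

**Lemma 2.** *Run Algorithm 1 on $f\in\mathcal F(L,R)$ with $\Gamma\ge C\log(2R/d_0)$. Suppose there are $T\in(0,R]$ and $G_0>0$ such that every $k<n$ with $t_k\le T$ satisfies*

$$
\|g_k\|_1\le G_0,\qquad \langle g_k,x_0-x_k\rangle\ge\frac{\kappa}{16}G_0t_k.
$$

*Then $t_n\ge cT\Gamma$.*

*Proof.* Fix $k<n$ with $t_k\le T$, and let $\omega_i=(1-\beta)\beta^{k-i}\gamma_id_i^2$. We have $r_{k+1}\le d_{k+1}\|s_{k+1}\|_1$. This also holds when $s_{k+1}=0$, because $r_{k+1}\le\langle s_{k+1},x_0-x_*\rangle$. The hypotheses give

$$\sum_{i\le k}\omega_it_i\le\frac{16}{\kappa}d_{k+1}\sum_{i\le k}\omega_i.$$

Since $\gamma_i\le1$ and $d_i$ is non-decreasing,

$$
\sum_{i\le k}\omega_i(t_{k+1}-t_i)=\sum_{l\le k}\eta_l\sum_{i\le l}\omega_i
\le\sum_{l\le k}\eta_l\beta^{k-l}d_l^2\le\frac{d_k}{1-\beta}\sum_{l\le k}\omega_l.
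$$

Adding the two bounds yields $t_{k+1}\le Kd_{k+1}$, where $K=16/\kappa+1/(1-\beta)$.

Consequently, $d_k\ge T/K$ from the first time that $t_k>T$. Before that time, Proposition 1 applies with $a=0$. In either case, $d_k\ge T/K$ once $\sum_{i<k}\gamma_i\ge4K\log(2R/d_0)$. These steps carry schedule weight at least $\Gamma/2$, so $t_n\ge T\Gamma/(2K)$. ∎

### A.4 Proof of Theorem 1

Let $\Delta=\min_{k\le n}\Delta_k$. By (5), we are done if $\Delta\le p\epsilon R$ or $\Delta_0\le E$. Assume that neither holds. Proposition 2 gives $\|g_k\|_1\ge\Delta/R>p\epsilon$, so the fraction in (4) is at least $\kappa\|g_k\|_1/2$.

Put $T=c\|g_0\|_1/L$ with $c$ small. If $t_k\le T$, then $\|g_i-g_0\|_1\le LUT\le\|g_0\|_1/2$ for $i\le k$. Also $\bar\eta_i\le T$ for $i<k$. Replacing $g_{i+1}$ by $g_k$ in (4) costs at most $LU^2T\eta_i$. Summing over $i<k$ gives

$$
\langle g_k,x_0-x_k\rangle\ge t_k\Big(\frac\kappa4\|g_0\|_1-(C_1+U^2)LT\Big)\ge\frac\kappa8\|g_0\|_1t_k.
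$$

Lemma 2 applies with $G_0=2\|g_0\|_1$, so $t_n\ge c\Gamma\|g_0\|_1/L\ge c\Gamma\Delta_0/(LR)$. On the other hand, summing (4) over all steps gives

$$\frac{\kappa\Delta}{2R}\,t_n\le\Delta_0+E\le2\Delta_0.$$

Hence $\Delta\le CLR^2/\Gamma$, and (5) completes the proof. ∎

### A.5 Proof of Theorem 4

We may assume that the method does not stop at a minimizer. By (2) and the condition $P\ge0$, each reference point has value at most $f(x_0)$. Hence $P\le MR$ and $d_k\le R$ throughout, so (5) applies.

Write $\gamma=\Gamma/n$ and set

$$\lambda=\max\Big\{p\epsilon,\ \frac{4C_1LR\gamma}{\kappa(1-\beta)}\Big\}.$$

Whenever $\|g_k\|_1>\lambda$, inequality (4) gives

$$\langle g_{k+1},x_k-x_{k+1}\rangle\ge\frac\kappa4\eta_k\|g_k\|_1. \tag{6}$$

Suppose that $\|g_k\|_1>\lambda$ for all $k<n$. Then $P$ is always nonnegative. The resets divide the run into at most $1+\log_2(\|g_0\|_1/\lambda)\le1+\log_2n$ epochs.

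Within an epoch $a\le k<b$, we have $\|g_k\|_1>M/2$, so (6) gives $d_k\ge\frac\kappa8(t_k-t_a)$. By Proposition 1,

$$\gamma(b-a)\le1+\frac{32}\kappa\log\frac{2d_{b-1}}{d_a}.$$

Summing over epochs gives $\Gamma\le C\log(2nR/d_0)$. This is a contradiction if the constant in the theorem is large enough.

Thus there is a first $k<n$ with $\|g_k\|_1\le\lambda$. By (6), the objective decreases until that step, so $\Delta_k\le\lambda R$. Now (5) gives $\Delta_n\le\lambda R+CLR^2\Gamma^2/n$, which is the stated bound because $\Gamma\ge1$. ∎

## B Lower Complexity Theory

Both constructions start at $x_0=0$. Running Algorithm 1 on $f(x)=\lambda\rho F(x/\rho)$ gives $\rho$ times the iterates obtained on $F$ with parameters $d_0/\rho$ and $\epsilon/\lambda$. This rescaling preserves the error relative to $LR^2$, $GR$ and $\Delta_0$. We may therefore use convenient units and take $\epsilon$ as small as the construction requires.

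### B.1 Proof of Theorem 2

**Construction.** Let $p=\lceil8U/\kappa\rceil n$, $N=8p$ and $q=\log p\ge2$. Define

$$
\psi(z)=\min_y\Big\{\frac{\|y\|_\infty^2}{2N}+\frac12\|z-y\|_q^2\Big\}.
$$

We use two standard facts (Beck, 2017, Chapter 5). For $q\ge2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in the $\ell_q$ norm. For convex functions, smoothness is equivalent to the corresponding quadratic upper bound.

Holding a minimizing $y$ fixed transfers that upper bound to the convex function $\psi$. Since $\|\cdot\|_q\le e\|\cdot\|_\infty$, the function $\psi$ is $e^2q$-smooth in the $\ell_\infty$ norm.

The vector $\nabla\psi(z)$ is both the gradient of $\frac12\|\cdot\|_q^2$ at $z-y$ and a subgradient of $\|\cdot\|_\infty^2/(2N)$ at $y$. Comparison with the candidate $y=z$ shows that $\|y\|_\infty\le\|z\|_\infty$. Hence

$$
\|z-y\|_\infty\le\|z-y\|_q\le\|\nabla\psi(z)\|_1=\frac{\|y\|_\infty}N\le\frac{\|z\|_\infty}N.
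$$

The subgradient is supported where $|y_j|=\|y\|_\infty$. It follows that $\psi(z)\ge\|z\|_\infty^2/(4N)$ and

$$
\partial_j\psi(z)\ne0\quad\Longrightarrow\quad|z_j|\ge(1-2/N)\|z\|_\infty. \tag{7}
$$

Put $a_j=1-j/(2p)$, $\delta=1/(pN)$ and

$$F(x)=\psi(a_1x_1,\dots,a_px_p)-\delta\sum_{j=1}^px_j.$$

This function is $O(\log(2n))$-smooth, satisfies $F(0)=0$, and obeys

$$F(x)\ge\frac1N\Big(\frac{\|x\|_\infty^2}{16}-\|x\|_\infty\Big). \tag{8}$$

Thus we can take $R=32$, and $\Delta_0\le4/N$. Assume $\epsilon\le\delta$.

**Most coordinates are never corrected.** We claim that, for $k\le n$, every coordinate $j>k$ has received the partial derivative $-\delta$ at all steps before $k$. By Lemma 1, these coordinates then have the common value

$$h_k=\sum_{i<k}\eta_i\frac{A_i\delta}{B_i\delta+\epsilon}\ge\frac\kappa2t_k. \tag{9}$$

At step zero, $\nabla\psi(0)=0$. Suppose the claim holds at $k\ge1$. For $j>k+1$,

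$$a_jh_k\le\Big(1-\frac1{2p}\Big)a_{k+1}h_k<\Big(1-\frac2N\Big)a_{k+1}h_k.$$

By (7), coordinate $j$ again receives $-\delta$. This proves the claim.

**The estimate becomes large.** Let $T=\kappa/(8U^2)$. If $t_k\le T$, then $\|g_k\|_1\le(1+Ut_k)/N\le2/N$. At least $p-n$ coordinates equal $h_k$, and the others are at least $-Ut_k$. Therefore

$$
\langle g_k,-x_k\rangle\ge\frac1N\Big[\Big(1-\frac np\Big)\frac\kappa2t_k-\frac npUt_k-U^2t_k^2\Big]\ge\frac{\kappa t_k}{8N}.
$$

Lemma 2 applies with $G_0=2/N$ and gives $t_n\ge c\Gamma$. By (9), $\|x_n\|_\infty\ge c\Gamma$, which exceeds $32$ under the hypothesis on $\Gamma$. Now (8) gives $F(x_n)\ge c\Gamma^2/N$. Both assertions follow. ∎

### B.2 Proof of Theorem 3

The function has two blocks. The *relay* keeps the estimate from growing once the iterate has moved far enough. The *decoy* keeps it small until then, even if the schedule starts with large steps.

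**Smoothing.** Let $H$ be the Huber function, with $H(0)=0$ and $H'(z)=\max(-1,\min(z,1))$. For $z\in\mathbb R^l$, let

$$S(z)=\max_{\pi\ge0,\ \sum_i\pi_i=1}\Big\{\langle\pi,z\rangle-\frac12\|\pi\|_2^2\Big\}.$$

Its gradient $\pi$ is the Euclidean projection of $z$ onto the simplex, also called sparsemax (Martins and Astudillo, 2016). In particular:

- $S$ is convex and $l$-smooth in the $\ell_\infty$ norm.
- $\max_iz_i-\frac12\le S(z)\le\max_iz_i$.
- If $\pi_j>0$, then $z_j\ge\max_iz_i-1$. We call such an entry *active*.

**Parameters.** Let $J$ be the least integer with $1.1^J\ge\bar\Gamma$ and $J\ge J_0$, where $J_0$ is a sufficiently large constant. Set

$$
b_j=J^2\,1.1^j,\qquad \zeta=J^{-2},\qquad \sigma=J^{-7},\qquad V=U/\kappa.
$$

Let $I=O(\log J)$ be the least positive integer such that

$$\frac{\sigma}{4U}\Big(1-\frac{\kappa}{16U}\Big)^{1-I}>\frac{2J^2}{\kappa}, \tag{10}$$

and put $\nu=2^{-I}J^{-10}$. Note that $\nu\ge J^{-C}$.

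**Construction.** The variable is $x=(w,y)$, with $w=(w_0,\dots,w_I)$ and $y=(y_0,\dots,y_J)$. The decoy is

$$
F_1(w)=\nu S\Big(\nu^{-1}\big(\sigma-w_0,\ 2^{-1}w_1,\dots,2^{-I}w_I,\ 0\big)\Big)-2^{-I-2}\sum_{i=1}^Iw_i.
$$

For $0\le j\le J$, define the lines

$$\Lambda_j(\tau)=-2\tau+\frac1J\sum_{i=1}^j(\tau-b_{i+1}),$$

whose slopes lie in $[-2,-1]$. Let $\ell_0(y)=\Lambda_0(y_0)$, and let $\ell_j(y)=\Lambda_j(2b_j-y_j)$ for $j\ge1$. The relay is

$$
F_2(y)=S\big(\ell_0(y),\dots,\ell_J(y)\big)+Q(y),
\qquad
Q(y)=\frac1{32J}\sum_{j=1}^JH\Big(y_0-b_j+\frac{\zeta y_j}V\Big)-\frac{y_0}{16}.
$$

We have $\|\nabla Q\|_1\le1/8$, $\|\nabla F_2\|_1\le3$ and $\|\nabla F_1\|_1\le2$. The function $F_2$ is $O(J)$-smooth. Finally, define

$$F(x)=F_1(w)+\nu F_2(y)+15\sum_iH\big((|x_i|-b_J)_+\big),$$

where the sum runs over all $I+J+2$ coordinates. This function is convex and $J^C$-smooth, with $G=O(J)$.

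If $F(x)\le F(0)$, then $15(\|x\|_\infty-b_J-\frac12)\le5\|x\|_\infty$, so $\|x\|_\infty\le2b_J$. We can thus take $R=4b_J=\Theta(J^2\bar\Gamma)$. The hypothesis on $R/d_0$ gives $d_0\le\sigma$.

**The induction.** Write the iterates as $x_k=(w^k,y^k)$. Put $\tau_k=\sum_{i<k}\eta_iA_i/B_i$, so that $\kappa t_k\le\tau_k\le Ut_k$. Define the ideal relay path by

$$\xi_0(\tau)=\tau,\qquad \xi_j(\tau)=b_j-|\tau-b_j|\quad(j\ge1).$$

With $C_2=20(V+1)$, we prove that

$$
d_k\le\sigma,\qquad \|y^k-\xi(\tau_k)\|_\infty\le C_2\zeta\tau_k. \tag{11}
$$

Both statements hold at $k=0$. Assume that they hold through the current step. Then all iterates and all values of $\tau$, including the next ones, are bounded by $U\sigma\bar\Gamma\le b_J/10$. The last term of $F$ vanishes there, so Lemma 1 applies to each block separately. In Steps 1–4, $k$ denotes any step covered by the induction hypothesis.

**Step 1: Which relay entries are active.** On the ideal path, $\ell_j(\xi(\tau))\le\Lambda_j(\tau)$, with equality if $j=0$ or $\tau\ge b_j$. Moreover,

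$$\Lambda_j(\tau)-\Lambda_{j-1}(\tau)=(\tau-b_{j+1})/J.$$

A highest line therefore has $j=0$ or $\tau\ge b_{j+1}$. This shows that $\max_j\ell_j(\xi(\tau))=\max_j\Lambda_j(\tau)$.

If entry $j$ is active at $y^k$, then (11) gives

$$\Lambda_j(\tau_k)\ge\max_i\Lambda_i(\tau_k)-1-4C_2\zeta\tau_k.$$

Comparison with the adjacent lines shows that $b_{j+1}-\tau_k$ (if $j\ge1$) and $\tau_k-b_{j+2}$ (if $j<J$) are at most $J+4C_2\tau_k/J$. Since $b_j\ge J^2$ and $J$ is large, entry $J$ is never active, and an active entry $j$ satisfies

$$
\tau_k\le1.25\,b_j,\qquad\text{and}\qquad \tau_k\ge1.05\,b_j\ \text{ if }j\ge1. \tag{12}
$$

**Step 2: The relay follows its path.** Let $\delta=\zeta/(32JV)$. If $|\partial_jF_2(y^k)|\ge\delta$, then (3), applied to $\nu F_2$, gives

$$|u_{kj}-\tilde u_{kj}|\le CJ\sigma/\delta\le CJ^{-3}.$$

For large $J$ and small $\epsilon$, this coordinate therefore moves against its partial derivative by between $1-\zeta$ and $1+\zeta$ times $\tau_{k+1}-\tau_k$.

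We always have $\partial_0F_2\le-1/32$, so $|y^k_0-\tau_k|\le\zeta\tau_k$. The same bound holds at the next iterate. Since $|y^k_j|\le V\tau_k$, the argument of the $j$th Huber term is within $2\zeta\tau_k$ of $\tau_k-b_j$. Using $\zeta b_j\ge1$ and (12), we obtain, for $j\ge1$,

$$
\partial_jF_2(y^k)=-\delta\ \text{ if }\tau_k\le(1-4\zeta)b_j,
\qquad
\partial_jF_2(y^k)\ge\delta\ \text{ if }\tau_k\ge(1+4\zeta)b_j.
$$

Each step increases $\tau$ by at most $U\sigma\le\zeta b_j$. Thus, in both cases above, the increment of $y_j$ differs from that of $\xi_j$ by at most $\zeta$ per unit of $\tau$.

The remaining steps have total $\tau$-length at most $9\zeta b_j$, and their discrepancy is at most $V+1$ per unit. They occur only after $\tau\ge b_j/2$. The accumulated discrepancy is therefore at most $(1+18(V+1))\zeta\tau$. This proves the second part of (11) at the next iterate.

**Step 3: The decoy lasts long enough.** Let

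$$\phi(w)=\max\{\sigma-w_0,\ 2^{-1}w_1,\dots,2^{-I}w_I,\ 0\}.$$

For $1\le i\le I$, let $k_i$ be the first step at which the entry containing $w_i$ is active, if such a step has occurred. Through that step, $w^k_i=h_k$, where $h_k$ is given by (9) with $2^{-I-2}$ in place of $\delta$. In particular, $h_k\ge\kappa t_k/2$.

At any step $k=k_i$, activity gives $2^{-i}w_i^k\ge\sigma-w_0^k-\nu$. Hence $t_k\ge\sigma/(4U)$, and so $2^I\nu\le h_k/4$.

At $k=k_{i+1}$, we also have $2^{-i-1}h_k\ge2^{-i}w^k_i-\nu$, which gives $w_i^k\le3h_k/4$. Therefore $k_i<k_{i+1}$. The quantities $w_i$ and $h$ agree at step $k_i$, and each moves by at most $U$ per unit of $t$. Thus

$$
2U(t_{k_{i+1}}-t_{k_i})\ge\frac{h_{k_{i+1}}}4\ge\frac\kappa8t_{k_{i+1}}.
$$

By (10), entry $I$ cannot become active while $t_k\le2J^2/\kappa$. Consequently, whenever $\tau_k\le1.25\,b_0$,

$$
\phi(w^k)\ge\max\Big\{\sigma-Ut_k,\ 2^{-I}\frac{\kappa t_k}2\Big\}\ge2^{-I}\frac{\kappa\sigma}{4U}=\frac{\kappa\nu J^3}{4U}. \tag{13}
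$$

**Step 4: The estimate stays small.** Let $\bar w=(\sigma,0,\dots,0)$ and $\bar x=(\bar w,0)$. We have $F_1(\bar w)\le0$ and $\sum_{i\ge1}w_i\le2^{I+1}\phi(w)$. Convexity gives

$$\langle\nabla F_1(w),w-\bar w\rangle\ge F_1(w)-F_1(\bar w)\ge\frac{\phi(w)-\nu}2. \tag{14}$$

Also, $\|y^k\|_\infty\le2\tau_k$ by (11).

If $\tau_k\le1.25\,b_0$, then $\langle\nabla F_2(y^k),y^k\rangle\ge-6\tau_k\ge-8J^2$. For large $J$, (13) and (14) give $\langle g_k,x_k-\bar x\rangle\ge0$.

If $\tau_k>1.25\,b_0$, then (12) shows that every active relay entry has $j\ge1$ and

$$y_j^k\ge2b_j-\tau_k-C_2\zeta\tau_k\ge\tau_k/2.$$

Each such $\ell_j$ has slope at least one in $y_j$, and $Q$ contributes at least $-\tau_k/4$. Hence $\langle\nabla F_2(y^k),y^k\rangle\ge\tau_k/4$. Together with (14), this gives $\langle g_k,x_k-\bar x\rangle\ge\nu\tau_k/4-\nu/2\ge0$.

Every gradient seen so far thus satisfies the inequality behind (1), with $\bar x$ in place of a minimizer. The next estimate is at most $\|\bar x\|_\infty=\sigma$, which completes the induction.

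**The remaining error.** We have shown that $\|x_n\|_\infty\le b_J/10$. The point $\xi(b_J)$ has $\ell_\infty$ norm $b_J$, and $\ell_j(\xi(b_J))\le\Lambda_j(b_J)\le-b_J$ for every $j$. Therefore

$$
F_2(\xi(b_J))\le F_2(0)-b_J+\frac12+\frac{b_J}8,
\qquad
F_2(y^n)\ge F_2(0)-\frac{3b_J}{10}.
$$

Comparing $x_n$ with $(w^n,\xi(b_J))$ gives $F(x_n)-\min F\ge\nu b_J/2$. The theorem follows from $\nu\ge J^{-C}$, $L\le J^C$, $G=O(J)$, $R=4b_J=\Theta(J^2\bar\Gamma)$ and $J=O(\log\bar\Gamma)$. ∎
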